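\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\osL}{\operatorname{osLip}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\xr}{x_{\mathrm r}}
\newcommand{\ii}{\mathrm{i}}

\title{Ringing and the Time-Scale Separation Margin\\ of Contracting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much time-scale separation a contracting reduced model needs. The fast sub-system is strongly contracting, the couplings are Lipschitz, and the reduced model is an autonomous system on $\R^n$ that contracts a norm at a rate that may be zero. The relevant quantity is its \emph{ringing number} $N$: the largest number of times that a reduced trajectory shuttles between two small balls. An $O(\eps)$ closeness estimate holds on the infinite time interval, uniformly over all fast sub-systems and couplings, if and only if $N$ is finite. Define the margin as the infimum, capped at one, of the normalized time-scale parameters at which some such system has a nonconstant periodic solution. For inner-product norms the margin lies between $c_nN^{-\lfloor n/2\rfloor}$ and $4/N$, where $c_n>0$ depends only on $n$, and both exponents are attained. Thus the $1/N$ law of a damped linear oscillator extends to all nonlinear models of this kind exactly when $n\le3$. For arbitrary norms we prove the same upper bound and a polynomial lower bound with a larger exponent. As an application, gradient-based online feedback optimization of a stable linear plant with merely convex costs stays $O(\eps)$-close to the ideal gradient flow for all time, provided that a minimizer exists.
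\end{abstract}

\section{Introduction}

\textit{Problem description and motivation}.
A controller designed for the steady-state behavior of a plant must be run slowly enough for the plant to keep up. In Online Feedback Optimization (OFO), and in singular perturbation theory at large, the basic design question is how slowly.

Cothren, Bullo and Dall'Anese~\cite{CBD} approach this question through contraction theory. They assume that the fast sub-system contracts at rate $c_g$, that the reduced model contracts at rate $c_f$, and that the two couplings have Lipschitz constants $\ell_{f_z}$ and $\ell_{g_x}$. Their condition on the time-scale parameter $\eps$ is $\gamma<1$, where
\begin{equation}\label{eq:gamma}
\gamma:=\eps\,\ell_{f_z}\ell_{g_x}/c_g^2 .
\end{equation}
No constant of the reduced model appears in this condition. That would be valuable for ill-conditioned problems, and it suggests that even $c_f=0$, the first future direction listed in~\cite{CBD}, may be tractable. However, the condition is not sufficient; see Section~\ref{sec:example}. This raises the question studied here: \emph{which property of the reduced model limits the admissible $\gamma$, and by how much?}

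\textit{Literature review}.
The classical theorems on the infinite time interval assume an asymptotically or exponentially stable reduced model~\cite{Hop,Kha}. Composite Lyapunov functions give explicit sufficient thresholds~\cite{SK}, and contraction-based conditions go back to Del Vecchio and Slotine~\cite{DVS}. Recently, Carnevale et al.~\cite{Car} obtained a discrete-time threshold proportional to $c_f/(c_f+\ell)$, where $\ell$ is the Lipschitz constant of the reduced model. They also treat averaged operators, for which metric subregularity supplies a substitute for $c_f$. These thresholds vanish with the rate. Nonexpansive reduced maps have been treated in stochastic approximation, using vanishing or horizon-dependent step sizes; see~\cite{SA} and its references. For gradient controllers, using the cost as a Lyapunov function gives rate-independent conditions for convergence to critical points~\cite{Men,Hau}. The notion of a singular perturbation margin, and its relation to the phase margin of a linear loop, are developed by Yang, Zhu and Hodel~\cite{YZH}. For the limit sets of unperturbed weakly contracting systems, see~\cite{JCB,DS}.

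Our method is related to the theory of self-contracted curves, which bounds the length of unforced convex gradient trajectories~\cite{MP,DDDL,ST}. In particular, Zolotov~\cite{Zol} extracts from a long curve a point configuration that cannot exist in finite dimension. We use that strategy for general norms. Our curves are forced, need not be self-contracted, and may be closed.

\textit{Contributions}.
Consider a locally Lipschitz, weakly contracting, autonomous reduced model on $\R^n$ with ringing number $N$ (Definition~\ref{def:N}). Let $p=\lfloor n/2\rfloor$ for an inner-product norm and $p=3\cdot13^n$ for any other norm. Let $C_n$ denote a constant depending only on $n$.
\begin{itemize}
\item Theorem~\ref{thm:length}: the length of any forced trajectory is at most $C_nN^p$ times the sum of its displacement and the $L^1$ norm of the forcing.
\item Theorem~\ref{thm:close}: if $\gamma\le1/(4C_nN^p)$, an $O(\eps)$ closeness estimate holds for all time. Neither a slow contraction rate nor a Lipschitz constant of the reduced model enters the threshold.
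\item Theorem~\ref{thm:margin} and Corollary~\ref{cor:iff}: the margin of each reduced model lies between $1/(C_nN^p)$ and $4/N$. Finiteness of $N$ is necessary and sufficient for the uniform closeness estimate.
\item Theorem~\ref{thm:sharp}: in the Euclidean norm, both exponents are attained by strongly contracting models in every dimension $n\ge2$.
\end{itemize}
The conditions reviewed above for nonlinear systems are only sufficient. To our knowledge, the present results are the first to give a necessary and sufficient condition for this class, with bounds of optimal order in the Euclidean case.

\textit{Organization}.
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:example} discusses a motivating example. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:ofo} treats OFO, Section~\ref{sec:sharp} proves optimality of the exponents, and Section~\ref{sec:concl} concludes.

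\section{Notation and Preliminaries}\label{sec:prelim}

\textit{a) Notation}.
We fix a norm $\|\cdot\|$ on $\R^n$. A linear functional $\xi$ is \emph{norming} for $v\ne0$ if it has dual norm one and $\xi(v)=\|v\|$. All curves are locally absolutely continuous, and differential inequalities hold almost everywhere. The length of a curve $x$ on an interval $I$ is $L(I):=\int_I\|\dot x\|$. By comparison of volumes, a ball of radius $R$ is covered by at most $(1+2R/r)^n$ balls of radius $r$.

\textit{b) Contraction Theory}.
For a locally Lipschitz $F:\R^n\to\R^n$, the inequality $\osL(F)\le-c$ means that
\[
\xi(F(x)-F(x'))\le-c\|x-x'\|
\]
for all $x\ne x'$ and all $\xi$ norming $x-x'$. Equivalently, the time-$t$ flow map is $e^{-ct}$-Lipschitz. We call $F$ \emph{weakly contracting} if this holds with $c=0$, and \emph{strongly contracting} if it holds with some $c>0$. A strongly contracting field has a unique zero. See~\cite{Bul} for these facts.

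A \emph{trajectory} is a solution of $\dot y=F(y)$. The \emph{defect} of a curve $x$ is $e:=\dot x-F(x)$. If $F$ is weakly contracting, then for every trajectory $y$ and every point $q$,
\begin{equation}\label{eq:basic}
\tfrac{d}{dt}\|x-y\|\le\|e\|,\qquad \tfrac{d}{dt}\|x-q\|\le\|e\|+\|F(q)\| .
\end{equation}
In particular, for every $h\ge0$,
\begin{equation}\label{eq:mono}
t\mapsto\|y(t+h)-y(t)\|\quad\text{and}\quad t\mapsto\|\dot y(t)\|\quad\text{are nonincreasing.}
\end{equation}

\section{A Damped Oscillator as a Two-Time Scale System}\label{sec:example}

Identify the Euclidean plane with $\mathbb C$ and consider
\[
\dot x=\tfrac{-2+6\ii}{5}\,x+\ii(z-x),\qquad \eps\dot z=x-z .
\]
Here $c_g=\ell_{f_z}=\ell_{g_x}=1$, so $\gamma=\eps$, and the reduced model contracts at rate $2/5$. Yet for $\eps=1/2$ there is a periodic solution, $x=e^{\ii t}$, $z=e^{\ii t}/(1+\ii/2)$. Hence the convergence asserted in~\cite{CBD} for autonomous systems with $\gamma<1$ can fail. The proof there differentiates the reduced field along the true slow state as if that state obeyed the reduced model.

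The mechanism is familiar: a lag turns part of a rotation into growth. An oscillator that makes $N$ swings before it decays appreciably should therefore tolerate a lag $\gamma$ of order $1/N$. We now examine this rule for nonlinear models.

\section{Singular Perturbation via Ringing}\label{sec:main}

\subsection{General framework}

Consider the two-time scale system
\begin{equation}\label{eq:sys}
\dot x=f(x,z),\qquad \eps\dot z=g(x,z),\qquad (x(0),z(0))=(x_0,z_0),
\end{equation}
where $\eps>0$, $x\in\R^n$, the state $z$ lies in a finite-dimensional space with norm $\|\cdot\|_z$, and $f,g$ are locally Lipschitz.

\begin{assumption}[Fast contractivity and Lipschitz couplings]\label{as:fast}
There are $c_g,\ell_{f_z},\ell_{g_x}>0$ such that $\osL_z(g)\le-c_g$, $\Lip_z(f)\le\ell_{f_z}$ and $\Lip_x(g)\le\ell_{g_x}$, each uniformly in the other variable.
\end{assumption}

The equation $g(x,z)=0$ then has a unique solution $z^*(x)$, which is $(\ell_{g_x}/c_g)$-Lipschitz~\cite{CBD}. The \emph{reduced model} is
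\[
\dot x_{\mathrm r}=F(\xr):=f(\xr,z^*(\xr)),\qquad \xr(0)=x_0 .
\]
We measure the fast error by $Y(t):=(c_g/\ell_{g_x})\|z(t)-z^*(x(t))\|_z$ and put $Y_0:=Y(0)$.

\begin{assumption}[Weak contractivity of the reduced model]\label{as:red}
The field $F$ is locally Lipschitz and $\osL(F)\le0$.
\end{assumption}

Both assumptions are in force from now on. A \emph{realization} of $F$ is any system~\eqref{eq:sys} that satisfies Assumption~\ref{as:fast} and has reduced model $F$. Its \emph{ratio} is the number $\gamma$ in~\eqref{eq:gamma}. We attach three quantities to $F$.

\begin{definition}[Margin]
The margin $\gamma^*(F)$ is the largest $\bar\gamma\in[0,1]$ such that no realization of $F$ with $\gamma<\bar\gamma$ has a nonconstant periodic solution.
\end{definition}

\begin{definition}[Ringing number]\label{def:N}
A trajectory $y$ \emph{rings $k$ times} if there are points $v_0,v_1$ at distance $D>0$ and times $t_0<\dots<t_k$ with
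\[
\|y(t_i)-v_{i\bmod2}\|\le D/8,\qquad i=0,\dots,k .
\]
The ringing number $N(F)\in\{1,2,\dots,\infty\}$ is the supremum of such $k$ over all trajectories, with $N(0):=1$.
\end{definition}

The ringing number depends only on the phase portrait of $F$. Note that consecutive points $y(t_i)$ are at least $3D/4$ apart, while points whose indices have equal parity are at most $D/4$ apart.

\begin{definition}[Length gain]
The length gain $\Lambda(F)$ is the least $\Lambda\ge1$ such that every curve $x:[a,b]\to\R^n$ satisfies
\begin{equation}\label{eq:length}
\int_a^b\|\dot x\|\le\Lambda\Big(\|x(b)-x(a)\|+\int_a^b\|\dot x-F(x)\|\Big).
\end{equation}
We set $\Lambda(F)=\infty$ if there is no such number.
\end{definition}

Our first result shows that a count on unforced motions controls all forced motions.

\begin{theorem}[Length of forced trajectories]\label{thm:length}
Let $p=\lfloor n/2\rfloor$ if $\|\cdot\|$ comes from an inner product, and $p=3\cdot13^n$ otherwise. There is a constant $C_n$, depending only on $n$, such that
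\[
3\,(N(F)-1)\le\Lambda(F)\le C_nN(F)^p .
\]
\end{theorem}

\begin{theorem}[Closeness of the solutions]\label{thm:close}
Let $\Lambda(F)\le\Lambda<\infty$ and $\gamma\le1/(4\Lambda)$. Then every solution of~\eqref{eq:sys} exists for all $t\ge0$ and satisfies
\begin{align}
\|x(t)-\xr(t)\|&\le2\gamma\big(\Lambda\|\xr(t)-x_0\|+Y_0\big),\label{eq:close}\\
L([0,t])&\le2\Lambda\|\xr(t)-x_0\|+Y_0 .\label{eq:var}
\end{align}
Suppose also that $F$ has a zero $x^*$. Then $\|\xr(t)-x_0\|\le2\|x_0-x^*\|$, the solution converges to an equilibrium of~\eqref{eq:sys}, and
\begin{equation}\label{eq:fast}
\|z(t)-z^*(\xr(t))\|_z\le\frac{\ell_{g_x}}{c_g}\Big(e^{-c_yt}Y_0+\frac{\bar F}{c_y}+\|x(t)-\xr(t)\|\Big).
\end{equation}
Here $c_y:=(1-\gamma)c_g/\eps$, and $\bar F$ is the maximum of $\|F\|$ on the ball of radius $4\Lambda\|x_0-x^*\|+Y_0$ about $x_0$.
\end{theorem}

\begin{theorem}[Two-sided bound on the margin]\label{thm:margin}
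With $p$ and $C_n$ as in Theorem~\ref{thm:length},
\[
\frac1{C_nN(F)^p}\le\frac1{\Lambda(F)}\le\gamma^*(F)\le\frac4{N(F)} .
\]
\end{theorem}

\begin{corollary}[Necessary and sufficient condition]\label{cor:iff}
In any norm, the following are equivalent:
\begin{enumerate}
\item[(i)] $N(F)<\infty$;
\item[(ii)] $\gamma^*(F)>0$;
\item[(iii)] there are $\gamma_0,C>0$ such that every solution of every realization with $\gamma\le\gamma_0$ satisfies $\|x(t)-\xr(t)\|\le C\gamma(\|\xr(t)-x_0\|+Y_0)$ for all $t\ge0$.
\end{enumerate}
\end{corollary}

Periodic solutions are thus the only obstruction to the uniform estimate. The condition is easy to verify in several cases.

\begin{proposition}[Models with finite ringing]\label{prop:classes}
\leavevmode
\begin{enumerate}
\item[(i)] If $F$ is $\ell$-Lipschitz and $\osL(F)\le-c_f<0$, then $\Lambda(F)\le1+\ell/c_f$.
\item[(ii)] If the norm is Euclidean and $F=-\nabla\Phi$ with $\Phi$ convex, then $N(F)=1$.
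\item[(iii)] If the norm is polyhedral, or an $\ell_r$ norm with $r\ne2$, then $N(F)$ is bounded by a constant depending only on the norm.
\end{enumerate}
\end{proposition}

\begin{remark}[Comparison with earlier thresholds]
Part (i) recovers, in continuous time, the factor $c_f/(c_f+\ell)$ of~\cite{Car}. Parts (ii) and (iii) show that this factor can be conservative by an unbounded amount. In those two cases the rate-free threshold proposed in~\cite{CBD} is correct up to a constant depending only on the normed space, even when $c_f=0$.
\end{remark}

\begin{remark}[Limitations]
The margin is a worst case over fast sub-systems and couplings, so a particular plant may tolerate a larger $\gamma$. The constant $C_n$ from our proof is very large: the results identify the correct dependence on the model, not numerical gains. We do not know the best exponent for general norms.
\end{remark}

\subsection{Systems with disturbances}

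Now let $f$ and $g$ depend continuously on a disturbance $w(t)$ that is Lipschitz with constant $\bar w$. Suppose that Assumption~\ref{as:fast} holds uniformly in $w$. Define $z^*(x,w)$, $F(x,w)$, $\xr$ and $Y$ accordingly, and suppose that $\Lip_w(g)\le\ell_{g_w}$ and $\Lip_w(F)\le\ell_{F_w}$. A positive rate is now assumed, but it still does not enter the threshold.

\begin{corollary}[Closeness under disturbances]\label{cor:dist}
Suppose that $\osL(F(\cdot,w))\le-c_f<0$ and $\Lambda(F(\cdot,w))\le\Lambda$ for all $w$, and that $\gamma\le1/(10\Lambda)$. Put
\[
\bar v:=\max\{\|F(x_0,w(0))\|,\ \ell_{F_w}\bar w/c_f\},\qquad \nu:=\ell_{g_w}\bar w/\ell_{g_x}.
\]
Then $\|x(t)-\xr(t)\|\le4\gamma\big(Y_0+(2\Lambda\bar v+\nu)/c_f\big)$ for all $t\ge0$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

By~\eqref{eq:basic}, the distance from a curve to a point where $F$ is small has controlled variation. We call such points \emph{pivots}. To prove Theorem~\ref{thm:length}, we cut a long curve into pieces and find pivots for each piece. The pivots control the motion in new directions, and we repeat until no direction is left. In an inner-product space, each round either gains one direction at constant cost or gains two directions at a cost of order $N$. This is the origin of the exponent $\lfloor n/2\rfloor$.

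Fix $\theta:=10^{-6}$. For $K\ge1$, we say that $F$ is \emph{$K$-settling} if every trajectory satisfies
\begin{equation}\label{eq:settle}
\|y(\tau+h)-y(\tau)\|\le\theta\diam y([0,\tau])\qquad\text{for all }\tau>0,\ 0\le h\le\tau/K .
\end{equation}

\begin{lemma}[Finite ringing implies settling]\label{lem:settle}
If $N=N(F)<\infty$, then $F$ is $K$-settling with $K=4M^2N$, where $M=(1+20/\theta)^n$.
\end{lemma}

\begin{proof}
Suppose that~\eqref{eq:settle} fails, and let $\Delta=\diam y([0,\tau])$. Then $\Delta>0$, since otherwise $y$ is constant. By~\eqref{eq:mono}, each of the $K/2$ pairs $\big(y(2jh),y((2j+1)h)\big)$, $0\le j<K/2$, consists of points more than $\theta\Delta$ apart. Cover $y([0,\tau])$ by $M$ balls of radius $\theta\Delta/10$. At least $2N$ of the pairs lie in the same ordered pair of balls, whose centers are at least $8\theta\Delta/10$ apart. So $y$ rings $4N-1>N$ times, a contradiction.
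\end{proof}

The next lemma is a standard comparison between a contraction semigroup and its resolvent.

\begin{lemma}[Slow points]\label{lem:slow}
Suppose that a trajectory satisfies $\|y(s)-y(0)\|\le\eta$ for $0\le s\le h$, where $h>0$. Then there is a point $q$ with $\|q-y(0)\|=h\|F(q)\|\le3\eta$.
\end{lemma}

\begin{proof}
Let $q$ be the zero of the strongly contracting field $v\mapsto hF(v)+y(0)-v$, and let $\rho=\|y-q\|$. For $\xi$ norming $y-q$, on $[0,h]$ we have
\[
h\dot\rho\le h\,\xi(F(q))=\xi(q-y)+\xi(y-y(0))\le\eta-\rho .
\]
The resulting inequality also holds almost everywhere on $\{\rho=0\}$. Hence
\[
\rho(0)-2\eta\le\rho(h)-\eta\le e^{-1}(\rho(0)-\eta),
\]
which gives $\rho(0)\le3\eta$.
\end{proof}

The pieces come from a rising-sun argument.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $x$ be a curve on a compact interval $I$, let $m\ge0$ be integrable, and put $\sigma=\diam x(I)+\int_Im$. If $L(I)>2\sigma/\theta$, there is a countable family of triples $a<b<T$ in $I$, each satisfying
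\begin{equation}\label{eq:triple}
d:=\diam x([a,T])>0,\qquad\diam x([b,T])=d/2,\qquad\int_a^Tm\le\theta d,
\end{equation}
such that $\sum d\le4\sigma/\theta$ and $\sum L([a,b])>L(I)/2$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of interior Lebesgue points $T$ of $m$ at which $x$ is differentiable and $\theta\|\dot x(T)\|>m(T)$. The complement of $Z$ carries length at most $\sigma/\theta$, so $\int_Z\|\dot x\|>L(I)/2$.

For $T\in Z$ put $\Delta_T(t)=\diam x([t,T])$. The inequality $\theta\Delta_T(t)>\int_t^Tm$ holds for $t$ slightly less than $T$. Let $(s_T,T)\subset I$ be the largest such interval on which it holds. By continuity, $\theta\Delta_T(s_T)\ge\int_{s_T}^Tm$, with equality unless $s_T=\min I$.

Let $U$ be the union of these intervals. The intervals attached to distinct points of $Z\setminus U$ are disjoint, so $Z\setminus U$ is countable. Thus $U$ carries length greater than $L(I)/2$, and so does the union of some finite subfamily. Discard redundant members of this subfamily. Then no point lies in three members, and at most one member starts at $\min I$. Summing over the subfamily,
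\[
\sum\Delta_T(s_T)\le\frac2\theta\int_Im+\diam x(I)\le\frac{2\sigma}\theta .
\]
For each member choose $s_T=t_0<t_1<\cdots$ with $\Delta_T(t_k)=2^{-k}\Delta_T(s_T)$. Since $\Delta_T>0$ on $[s_T,T)$, we have $t_k\to T$. The triples $(t_k,t_{k+1},T)$ have the required properties.
\end{proof}

\begin{lemma}[Pivots]\label{lem:pivot}
Let $F$ be $K$-settling. Let $x$ be a curve with $\|e\|\le m$, let $(a,b,T)$ satisfy~\eqref{eq:triple}, and put $\tau=b-a$.
\begin{enumerate}
\item[(a)] The trajectory $y$ with $y(a)=x(a)$ satisfies $\|x-y\|\le\theta d$ on $[a,T]$, and $\diam y([a,T])\le2d$.
\item[(b)] For every $t\in[a+\tau/2,T]$ there is a point $q$ with $\|q-x(t)\|\le7\theta d$ and $\tau\|F(q)\|\le Kd$.
\item[(c)] Suppose that $q$ is within $d/2$ of $x([a,T])$ and $\tau\|F(q)\|\le\kappa d$, where $\kappa\ge1$. Then $\rho_q:=\|x-q\|$ satisfies $\rho_q\le3d/2$ on $[a,b]$ and $\int_a^b|\dot\rho_q|\le4\kappa d$.
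\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:basic} and~\eqref{eq:triple}. For (b), apply~\eqref{eq:settle} on $[a,a+\tau/2]$ and then~\eqref{eq:mono}. This gives $\|y(t+h)-y(t)\|\le2\theta d$ for $0\le h\le\tau/(2K)$. Lemma~\ref{lem:slow} yields $q$ with $\|q-y(t)\|\le6\theta d$ and $\tau\|F(q)\|\le12\theta Kd$. For (c), the positive variation of $\rho_q$ on $[a,b]$ is at most $(\kappa+\theta)d$ by~\eqref{eq:basic}. Its total variation is therefore at most $\rho_q(a)+2(\kappa+\theta)d\le4\kappa d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}

If a trajectory rings $k$ times with $k$ even, then~\eqref{eq:length} on $[t_0,t_k]$ gives $3kD/4\le\Lambda D/4$. This proves the lower bound. By Lemma~\ref{lem:settle}, the upper bound follows from the next lemma.

\begin{lemma}\label{lem:core}
If $F$ is $K$-settling, then $\Lambda(F)\le C_n'K^p$, where $C_n'$ depends only on $n$.
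\end{lemma}

\begin{proof}
\textit{(a) Reduction to a bound by the diameter.}
It suffices to prove that every curve satisfies
\begin{equation}\label{eq:diam}
L(I)\le C_n'K^p\Big(\diam x(I)+\int_I\|e\|\Big).
\end{equation}
Indeed, close a given curve on $[a,b]$ by a straight segment traversed in time $\eta$. The integral of the defect on that segment is at most $\|x(b)-x(a)\|+O(\eta)$. Apply~\eqref{eq:diam} to $k$ repetitions of the closed curve and divide by $k$. Letting $k\to\infty$ and then $\eta\to0$ gives~\eqref{eq:length}.

\smallskip
\textit{(b) Inner-product norms.}
Let $P_V$ be the orthogonal projection onto a subspace $V$. We show by induction on $j$ that, for every curve and every $V$ of codimension $j$,
\begin{equation}\label{eq:ind}
L(I)\le A_j\Big(\diam x(I)+\int_I\big(\|e\|+\|P_V\dot x\|\big)\Big),\qquad A_j:=C^jK^{\lfloor j/2\rfloor},
\end{equation}
where $C\ge2/\theta$ is an absolute constant. The case $j=0$ is trivial, and $j=n$ is~\eqref{eq:diam}.

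Let $j\ge1$, let $m=\|e\|+\|P_V\dot x\|$, and define $\sigma$ as in Lemma~\ref{lem:dec}. We may assume that $L(I)>2\sigma/\theta$. Fix one triple given by that lemma, and let $y$ and $\tau$ be as in Lemma~\ref{lem:pivot}. By~\eqref{eq:triple},
\begin{equation}\label{eq:frozen}
\|P_V(x(t)-x(t'))\|\le\theta d\qquad\text{for }t,t'\in[a,T].
\end{equation}
Suppose that $q,q'$ both satisfy the hypothesis of Lemma~\ref{lem:pivot}(c). The function $2\langle x,q'-q\rangle$ differs from $\rho_q^2-\rho_{q'}^2$ by a constant, so $\int_a^b|\langle\dot x,q'-q\rangle|\le12\kappa d^2$. Since $\|q'-q\|\le2d$ and $\int_a^b\|P_V\dot x\|\le\theta d$, it follows that
\begin{equation}\label{eq:lin}
\int_a^b|\langle\dot x,P_{V^\perp}(q'-q)\rangle|\le13\kappa d^2 .
\end{equation}
Choose $t_1,t_2\in[b,T]$ with $\|x(t_2)-x(t_1)\|=d/2$. Let $\mathcal L$ be the line through these two points, with unit direction $u$. Put $\alpha=10^{-3}$.

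\emph{Case 1: $x([a+\tau/2,b])$ lies within $\alpha d$ of $\mathcal L$.}
Then $y([a+\tau/2,b])$ lies within $2\alpha d$ of $\mathcal L$. Fix $0<h\le\alpha\tau$ and let $J=\lfloor\tau/(2h)\rfloor\ge1/(2\alpha)$. Consider the continuous function $G(s)=\langle y(s+h)-y(s),u\rangle$. Its values at $s=a+\tau/2+ih$, $0\le i<J$, have a telescoping sum of absolute value at most $2d$. By the intermediate value theorem, $|G(s)|\le2d/J\le4\alpha d$ for some $s\in[a+\tau/2,b-h]$. The component of $y(s+h)-y(s)$ orthogonal to $u$ also has norm at most $4\alpha d$. By~\eqref{eq:mono},
\[
\|y(t+h)-y(t)\|\le8\alpha d\qquad\text{for all }t\ge b,\ 0\le h\le\alpha\tau .
\]
Lemma~\ref{lem:slow} gives points $q_1,q_2$ with $\|q_i-x(t_i)\|\le25\alpha d$ and $\tau\|F(q_i)\|\le24d$. These bounds do not involve $K$. By~\eqref{eq:frozen}, the vector $v=P_{V^\perp}(q_2-q_1)$ has norm at least $(1/2-\theta-50\alpha)d\ge d/4$. Let $V'=V\oplus\R v$. By~\eqref{eq:lin} with $\kappa=24$, the integral $\int_a^b\|P_{V'}\dot x\|$ is at most an absolute constant times $d$. The induction hypothesis yields $L([a,b])\le C'A_{j-1}d$, with $C'$ absolute.

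\emph{Case 2: $x(t_3)$ is farther than $\alpha d$ from $\mathcal L$ for some $t_3\in[a+\tau/2,b]$.}
Take $q_1,q_2,q_3$ from Lemma~\ref{lem:pivot}(b) at the times $t_1,t_2,t_3$. The vectors $x(t_2)-x(t_1)$ and $x(t_3)-x(t_1)$ have norm at most $d$ and span a parallelogram of area greater than $\alpha d^2/2$. By~\eqref{eq:frozen}, they are within $15\theta d$ of
\[
v=P_{V^\perp}(q_2-q_1)\qquad\text{and}\qquad v'=P_{V^\perp}(q_3-q_1),
\]
respectively. Hence $v,v'$ have norm at most $2d$ and span an area of at least $(\alpha/2-31\theta)d^2\ge\alpha d^2/4$. In particular $j\ge2$, and the smaller singular value of the pair $(v,v')$ is at least $\alpha d/12$. Let $V'=V\oplus\operatorname{span}(v,v')$. By~\eqref{eq:lin} with $\kappa=K$, the integral $\int_a^b\|P_{V'}\dot x\|$ is at most an absolute constant times $Kd$. After enlarging $C'$, the induction hypothesis yields $L([a,b])\le C'KA_{j-2}d$.

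In both cases $L([a,b])\le C'C^{j-1}K^{\lfloor j/2\rfloor}d$. Summing over the triples gives
\[
L(I)\le(8C'/\theta)\,C^{j-1}K^{\lfloor j/2\rfloor}\sigma .
\]
Since $C'$ does not depend on $C$, taking $C\ge8C'/\theta$ proves~\eqref{eq:ind}.

\smallskip
\textit{(c) Arbitrary norms.}
Call $L(I)/\sigma$ the \emph{excess} of a pair $(I,m)$ with $m\ge\|e\|$, and let $B=80K/\theta$. Suppose that the excess is greater than $B$. For each triple of Lemma~\ref{lem:dec}, choose two times in $[b,T]$ at which the values of $x$ are $d/2$ apart. Let $q,q'$ be the corresponding points from Lemma~\ref{lem:pivot}(b). On $[a,b]$ define
\[
m'=m+|\dot\rho_q|+|\dot\rho_{q'}| .
\]
By Lemma~\ref{lem:pivot}(c), $\diam x([a,b])+\int_a^bm'\le10Kd$. These quantities sum to at most $40K\sigma/\theta$, while the lengths sum to more than $L(I)/2$. So the excess of some pair $([a,b],m')$ is at least $1/B$ times that of $(I,m)$.

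Suppose that $(I_0,m_0)=(I,\|e\|)$ has excess greater than $B^p$, where $p=3\cdot13^n$. We can then repeat this step $p$ times. We obtain triples $(a_j,b_j,T_j)$ in $I_{j-1}$, with diameters $d_j$, intervals $I_j=[a_j,b_j]$ and weights $m_j$, for $1\le j\le p$.

Fix $t^*\in I_p$. One of the two times chosen at step $j$, say $s_j$, satisfies $\|x(s_j)-x(t^*)\|\ge d_j/4$. Let $q_j$ be its pivot, and write $x(t^*)-q_j=r_ju_j$ with $\|u_j\|=1$. Then $r_j\ge d_j/5$.

Let $i<j$. The interval $[a_j,T_j]\subset I_i$ contains $s_j$ and $t^*$, and on it $|\dot\rho_{q_i}|\le m_{j-1}$. So $|\rho_{q_i}(s_j)-r_i|\le\theta d_j$ by~\eqref{eq:triple}, and hence
\begin{equation}\label{eq:iso}
\big|\,\|q_j-q_i\|-r_i\big|\le8\theta d_j\le r_j/100 .
\end{equation}
If also $\|u_i-u_j\|\le1/3$, then $\|q_j-q_i\|=\|r_iu_i-r_ju_j\|$ differs from $|r_i-r_j|$ by at most $\min(r_i,r_j)/3$. Together with~\eqref{eq:iso}, this excludes $r_j\le r_i$ and gives $|r_j-2r_i|\le r_j/100+r_i/3$. Therefore
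\begin{equation}\label{eq:ratio}
1.6\le r_j/r_i\le2.4 .
\end{equation}
The unit sphere is covered by $13^n$ balls of radius $1/6$, so one ball contains $u_j$ for three indices $j$. Then~\eqref{eq:ratio} holds for all three pairs of these indices, which is impossible because $1.6^2>2.4$. The excess of $(I,\|e\|)$ is thus at most $B^p$, which proves~\eqref{eq:diam}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:close} and Corollary~\ref{cor:dist}}

\textit{(a) The autonomous system.}
Assumption~\ref{as:fast} and the Lipschitz bound on $z^*$ give
\begin{equation}\label{eq:Y}
\dot Y\le-\frac{c_g}\eps Y+\|\dot x\|,\qquad\|e\|\le\gamma\frac{c_g}\eps Y,\qquad\text{hence}\qquad\|e\|\le\gamma\big(\|\dot x\|-\dot Y\big).
\end{equation}
Fix $t$ in the interval of existence. Put $L=L([0,t])$, $E=\int_0^t\|e\|$ and $R=\|\xr(t)-x_0\|$. Then $E\le\gamma(L+Y_0)$ by~\eqref{eq:Y}, and $\|x(t)-\xr(t)\|\le E$ by~\eqref{eq:basic}. So~\eqref{eq:length} gives
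\[
L\le\Lambda(R+2E)\le\Lambda R+\tfrac12(L+Y_0).
\]
This proves~\eqref{eq:var}, and then~\eqref{eq:close}. Since $Y(t)\le Y_0+L$, the solution cannot blow up in finite time.

If $F(x^*)=0$, then $\|\xr(t)-x^*\|\le\|x_0-x^*\|$. So $x$ has finite length and converges, and $Y\to0$ by~\eqref{eq:Y}. The limit of $x$ is a zero of $F$, because $F(x)=\dot x-e$ is integrable. Finally, inserting $\|\dot x\|\le\bar F+\|e\|$ into~\eqref{eq:Y} gives $\dot Y\le-c_yY+\bar F$, from which~\eqref{eq:fast} follows.

\smallskip
\textit{(b) Disturbances.}
Let $e=\dot x-F(x,w)$. Now~\eqref{eq:Y} holds with $\|\dot x\|+\nu$ in place of $\|\dot x\|$. With the probability density $k(t)=(c_g/\eps)\exp(-c_gt/\eps)$ on $[0,\infty)$, this gives
\[
\|e(t)\|\le\gamma k(t)Y_0+\gamma\int_0^tk(t-s)\big(\|\dot x(s)\|+\nu\big)\,ds .
\]
Fix $T$ in the interval of existence. Let $E$ and $L$ be the suprema of $\int_J\|e\|$ and $L(J)$ over intervals $J\subset[0,T]$ of duration at most $1/c_f$. Fubini's theorem gives $E\le\gamma(Y_0+L+\nu/c_f)$. Strong contractivity gives $\|x-\xr\|\le E\sum_{i\ge0}\exp(-i)\le2E$ on $[0,T]$. Comparing $\xr(t+h)$ with $\xr(t)$ and letting $h\to0$ gives $\|\dot x_{\mathrm r}\|\le\bar v$.

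The displacement of $x$ over any such $J$ is therefore at most $\bar v/c_f+4E$. If $w$ is frozen at its initial value on $J$, the integral of the defect over $J$ is at most $E+\ell_{F_w}\bar w/c_f^2\le E+\bar v/c_f$. By~\eqref{eq:length}, $L\le\Lambda(2\bar v/c_f+5E)$. Since $5\gamma\Lambda\le1/2$, we obtain $E\le2\gamma\big(Y_0+(2\Lambda\bar v+\nu)/c_f\big)$. This bound does not depend on $T$, so the solution is global and the corollary follows.\qed

\subsection{Proof of Theorem~\ref{thm:margin} and Corollary~\ref{cor:iff}}

\begin{lemma}[Realizing a closed curve]\label{lem:real}
Let $x$ be a smooth periodic curve, injective on a half-open period, with $\dot x\ne0$ and $\|\dot x-F(x)\|\le\beta\|\dot x\|$. Then $\gamma^*(F)\le\beta$.
\end{lemma}

\begin{proof}
Fix $\gamma>\beta$. Let $z$ be the periodic solution of $\eps\dot z=x-z$. As $\eps\to0$, we have $(x-z)/\eps\to\dot x$ uniformly. For small $\eps$, the formula $H(x(t))=e(t)/\|z(t)-x(t)\|$ thus defines a Lipschitz map on the embedded curve, with $\|H\|\le\gamma/\eps$. Extend $H$ to a Lipschitz map on $\R^n$ with the same bound, by extending each coordinate and retracting radially onto the ball of radius $\gamma/\eps$. Then
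\[
f(x,z)=F(x)+\|z-x\|\,H(x),\qquad g(x,z)=x-z
\]
is a realization with $c_g=\ell_{g_x}=1$ and $\ell_{f_z}=\gamma/\eps$. Its ratio is $\gamma$, and $(x(t),z(t))$ is a nonconstant periodic solution.
\end{proof}

\textit{(a) Lower bound on the margin.}
Let $L$ be the length of the slow part of a periodic solution over one period. By~\eqref{eq:Y} and~\eqref{eq:length}, $L\le\Lambda\gamma L$. If $\gamma<1/\Lambda$, then $x$ is constant, and so is $z$ by contractivity.

\smallskip
\textit{(b) Upper bound on the margin.}
Let a trajectory $y$ ring $k$ times, where $k\ge4$ is even, and fix $1/(k-1)<\beta<1/2$. We let a curve start at the end of $y$ and chase $y$. Put $x(t_0)=y(t_k)$ and solve
\[
\dot x=F(x)+\beta\|F(x)\|\frac{y-x}{\|y-x\|}
\]
until $x$ meets $y$. After that, let $x=y$. Before the meeting, $r=\|x-y\|$ satisfies
\[
\dot r\le-\beta\|F(x)\|\le-\frac\beta{1+\beta}\|\dot x\| .
\]
Thus $r\le r(t_0)\le D/4$ throughout. It follows that $\|x(t_{i+1})-x(t_i)\|\ge D/4$, so $x$ has length at least $kD/4$. Since $k\beta/(1+\beta)>1$, the meeting occurs by time $t_k$. Hence $x(t_k)=x(t_0)$, and $x$ extends to a nonconstant periodic Lipschitz curve with
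\begin{equation}\label{eq:rel}
\|\dot x-F(x)\|\le\beta\|F(x)\| .
\end{equation}

This curve avoids the zeros of $F$, since otherwise Gr\"onwall's inequality would make it constant. By~\eqref{eq:rel} and continuity, a functional norming $F(x(t))$ is strictly increasing along $x$ on an interval about $t$ whose duration does not depend on $t$. So there is a pair $s<t$ with $x(s)=x(t)$ and $t-s$ minimal. Replace $x$ by the periodic extension of this simple loop, and mollify it in time.

The derivative of the mollified curve is an average of nearby velocities. For fine enough mollification it therefore satisfies~\eqref{eq:rel} with any prescribed $\beta'\in(\beta,1/2)$. It is also simple, being uniformly locally injective and uniformly close to a simple loop. Lemma~\ref{lem:real} gives $\gamma^*\le\beta'/(1-\beta')$. Letting $\beta,\beta'\to1/(k-1)$, we get $\gamma^*\le1/(k-2)$.

Thus $\gamma^*=0$ if $N=\infty$, and $\gamma^*\le1/(N-3)\le4/N$ if $4\le N<\infty$. For $N\le3$ the bound is trivial. Together with Theorem~\ref{thm:length}, this proves Theorem~\ref{thm:margin}.

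\smallskip
\textit{(c) The equivalence.}
The three theorems give (i)$\Leftrightarrow$(ii) and (i)$\Rightarrow$(iii). Assume (iii), and fix $\gamma\le\gamma_0$. Consider the realization
\[
\dot x=F(x)+(\gamma/\eps)(z-x),\qquad\eps\dot z=x-z,\qquad z_0=x_0,
\]
whose ratio is $\gamma$ for every $\eps$. It satisfies
\[
\tfrac d{dt}(z-x)=-\tfrac{1+\gamma}\eps(z-x)-F(x),\qquad\tfrac d{dt}(x+\gamma z)=F(x).
\]
By (iii), $x$ is bounded on compact time intervals, uniformly in $\eps$. So $z-x=O(\eps)$ there, and Gr\"onwall's inequality gives $x(t)\to\xr(t/(1+\gamma))$ as $\eps\to0$. Consequently,
\[
\|\xr(t)-\xr(t/(1+\gamma))\|\le C\gamma\|\xr(t)-x_0\| .
\]
Dividing by $\gamma$ and letting $\gamma\to0$ yields $t\|\dot x_{\mathrm r}(t)\|\le C\|\xr(t)-x_0\|$. By~\eqref{eq:mono}, $F$ is $K$-settling with $K=\max\{1,C/\theta\}$. Lemma~\ref{lem:core} gives $\Lambda(F)<\infty$, and (i) follows.\qed

\subsection{Proof of Proposition~\ref{prop:classes}}

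(i) Let $x^*$ be the zero of $F$ and put $\rho=\|x-x^*\|$. From $\dot\rho\le-c_f\rho+\|e\|$ we get $c_f\int_a^b\rho\le\|x(b)-x(a)\|+\int_a^b\|e\|$. Now use $\|\dot x\|\le\ell\rho+\|e\|$.

(ii) Convex gradient trajectories are self-contracted~\cite{DDDL}: for $t\le T$,
\[
\tfrac12\tfrac d{dt}\|y(t)-y(T)\|^2\le\Phi(y(T))-\Phi(y(t))\le0 .
\]
Ringing twice would give $3D/4\le\|y(t_1)-y(t_2)\|\le\|y(t_0)-y(t_2)\|\le D/4$.

(iii) We use the following known theorem. For each of these norms there is an integer $R\ge1$ such that, whenever $S:\R^n\to\R^n$ is nonexpansive and has a bounded orbit, the sequence $(S^{jR}v)_j$ converges for every $v$. See~\cite[Ch.~4]{LN} for polyhedral norms and~\cite{Sin,LvG} for $\ell_r$.

Suppose that no single $K$ works for all $F$. Then for each integer $k$, some trajectory $y_k$ of some weakly contracting field violates~\eqref{eq:settle} with $h_k\le\tau_k/k$. Translate and rescale so that $y_k(0)=0$ and $\diam y_k([0,\tau_k])=1$. A subsequence of the time-$(h_k/R)$ flow maps converges locally uniformly to a nonexpansive map $S$. For all $j$ we have $\|S^j0\|\le1$ and, by~\eqref{eq:mono}, $\|S^{(j+1)R}0-S^{jR}0\|\ge\theta$. This contradicts the quoted theorem. Lemma~\ref{lem:core} and the lower bound in Theorem~\ref{thm:length} complete the proof.\qed

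\section{Results for OFO}\label{sec:ofo}

Consider the closed loop studied in~\cite{CBD}, with a constant disturbance $w$:
\begin{equation}\label{eq:ofo}
\dot u=-\nabla\phi(u)-G^\top\nabla\psi(z),\qquad\eps\dot z=Az+Bu+Ew .
\end{equation}
Here $u\in\R^n$, the matrix $A$ is Hurwitz, and $G=-A^{-1}B$. Use the Euclidean norm for $u$, and a norm for $z$ in which $A$ has logarithmic norm $-c_g<0$. If $\nabla\psi$ is Lipschitz, Assumption~\ref{as:fast} holds with any positive $\ell_{g_x}\ge\|B\|$ and $\ell_{f_z}\ge\Lip(G^\top\nabla\psi)$. The reduced model is the gradient flow of $\Phi(u)=\phi(u)+\psi(Gu-A^{-1}Ew)$. Let $u_{\mathrm r}$ be its solution from $u(0)$.

\begin{corollary}[OFO without strong convexity]
Let $\phi$ and $\psi$ be convex, with $\nabla\phi$ locally Lipschitz and $\nabla\psi$ Lipschitz. Suppose that $\Phi$ has a minimizer, and let $d_0$ be the distance from $u(0)$ to the set of minimizers. If $\gamma\le1/(4C_n)$, then the input $u(t)$ in~\eqref{eq:ofo} converges to a minimizer, and
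\[
\sup_{t\ge0}\|u(t)-u_{\mathrm r}(t)\|\le2\gamma(2C_nd_0+Y_0),\qquad\int_0^\infty\|\dot u\|\le4C_nd_0+Y_0 .
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:classes}(ii) and Theorem~\ref{thm:length}, $\Lambda(-\nabla\Phi)\le C_n$. Apply Theorem~\ref{thm:close}.
\end{proof}

No growth condition on $\Phi$ is needed. When the minimizer is not unique, the closed loop selects one within $O(\eps)$ of the minimizer selected by the ideal gradient flow.

\section{Cascades of Oscillators}\label{sec:sharp}

We now show that the exponents in Theorem~\ref{thm:margin} cannot be improved for inner-product norms. The extremal model is a chain of oscillators. Each is almost undamped as long as its speed is at most $Q$ times the speed of the previous one. In a free motion, the faster oscillators die out before the slower ones move appreciably. A small lag keeps all of them running, and the speed ratios then multiply.

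\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
Let $n\ge2$ and $p=\lfloor n/2\rfloor$. For every integer $Q\ge11$ there are Lipschitz, strongly contracting fields $F_1,F_2$ on Euclidean $\R^n$, both with ringing number in $[Q/22,\,2\sqrt n\,Q]$, such that
\[
\gamma^*(F_1)\ge\frac1{2Q},\qquad\gamma^*(F_2)\le\frac2{Q^p}.
\]
\end{theorem}

\begin{proof}
Write $\R^{2p}=\mathbb C^p$. If $n$ is odd, append a real coordinate obeying $\dot x_{p+1}=-x_{p+1}$. Both fields have the first equation
\[
\dot x_1=(\ii-1/Q)\,x_1 .
\]
In both, setting the other coordinates to zero will give the trajectory $x_1=e^{(\ii-1/Q)t}$. At the times $j\pi$ with $0\le j\le Q/11$, it is within $1/4$ of $(-1)^j$. So $N\ge\lfloor Q/11\rfloor\ge Q/22$.

For $F_1$, let $\dot x_k=-x_k$ for $k\ge2$. Proposition~\ref{prop:classes}(i) gives $\Lambda(F_1)\le2Q$, and Theorems~\ref{thm:length} and~\ref{thm:margin} give the remaining claims about $F_1$.

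For $F_2$, put $\delta=Q^{-p}$, $R=4Q^2/\delta^2$ and $\omega_k=R^{k-1}$. Write $s_k=\omega_k|x_k|$, and let
\[
\dot x_k=(\ii-\delta)\omega_kx_k-(s_k-Qs_{k-1})_+\frac{x_k}{|x_k|},\qquad2\le k\le p,
\]
where the last term is zero at $x_k=0$.

\smallskip
\textit{(a) Contractivity.}
The subtracted term is $\omega_kx_k$ minus its projection onto the disc of radius $Qs_{k-1}$. It is Lipschitz and monotone in $x_k$, and $1$-Lipschitz in the radius. For two points put $d_k=|x_k-x_k'|$. Since $Q\omega_{k-1}=\frac\delta2\sqrt{\omega_{k-1}\omega_k}$, the complex coordinates contribute to $\langle F_2(x)-F_2(x'),x-x'\rangle$ at most
\[
-\delta\sum_{k=1}^p\omega_kd_k^2+\sum_{k=2}^pQ\omega_{k-1}d_{k-1}d_k\le-\frac\delta2\sum_{k=1}^p\omega_kd_k^2 .
\]
So $F_2$ is strongly contracting.

\smallskip
\textit{(b) Ringing.}
Consider a trajectory on $[0,t]$. Put $r_k=|x_k|$ and $D_k=|x_k(t)-x_k(0)|$. Each complex coordinate $x_k$ rotates at angular speed $\omega_k$, and $\dot r_k\le-\delta\omega_kr_k$. In particular $\int_0^t|\dot r_k|\le D_k$. The length of $x_1$ is at most $(Q+1)D_1$. For $2\le k\le p$,
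\[
|\dot x_k|\le|\dot r_k|+s_k\le2|\dot r_k|+\min(s_k,Qs_{k-1}).
\]
We claim that
\begin{equation}\label{eq:claim}
\int_0^t\min(s_k,Qs_{k-1})\le D_k+2QD_{k-1}.
\end{equation}

If $\omega_{k-1}t\le1$, the integral is at most
\[
Q\omega_{k-1}t\,r_{k-1}(0)\le2Q\,r_{k-1}(0)\sin(\omega_{k-1}t)\le2QD_{k-1}.
\]
If $\omega_{k-1}t>1$, then $D_{k-1}\ge(1-e^{-\delta})r_{k-1}(0)\ge\delta r_{k-1}(0)/2$. Let $S=Qs_{k-1}(0)$. While $s_k\ge2S$, the integrand is at most $S\le|\dot r_k|$, so this part contributes at most $D_k$. Afterwards $s_k$ decays at rate at least $\delta\omega_k$, so the rest contributes at most
\[
\frac{2S}{\delta\omega_k}=\frac{2Q\,r_{k-1}(0)}{\delta R}\le\frac{4QD_{k-1}}{\delta^2R}\le D_{k-1}.
\]
This proves~\eqref{eq:claim}.

The appended coordinate, if present, has length $D_{p+1}$. So the trajectory has length at most $4Q\sum_kD_k\le4Q\sqrt n\,\|x(t)-x(0)\|$. As in the lower bound of Theorem~\ref{thm:length}, it follows that $N(F_2)\le1+\frac43Q\sqrt n\le2\sqrt n\,Q$.

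\smallskip
\textit{(c) A closed curve with small defect.}
Let $x_k(t)=Q^{k-1}\omega_k^{-1}e^{\ii\omega_kt}$ for $1\le k\le p$, and set the appended coordinate to zero. The $\omega_k$ are integers, so this curve is $2\pi$-periodic. It is embedded because $x_1$ is. Along it $s_k=Qs_{k-1}$, so the nonlinear terms vanish. Since $\|\dot x\|\ge Q^{p-1}$,
\[
\|\dot x-F_2(x)\|\le1/Q+\delta\|\dot x\|\le2Q^{-p}\|\dot x\| .
\]
Lemma~\ref{lem:real} gives $\gamma^*(F_2)\le2Q^{-p}$.
\end{proof}

For inner-product norms and $n\le3$, Theorem~\ref{thm:margin} determines the margin of every weakly contracting model: it equals $1/N$ up to an absolute constant factor. For every $n\ge4$, Theorem~\ref{thm:sharp} shows that $N\gamma^*$ can be arbitrarily small.

\section{Conclusion}\label{sec:concl}

For an autonomous, weakly contracting reduced model, the worst-case time-scale separation is governed by how often the free trajectories ring. Finite ringing is equivalent to a uniform $O(\eps)$ estimate on the infinite interval. Infinite ringing allows periodic solutions at arbitrarily small ratios. For inner-product norms, the margin ranges between the orders $N^{-\lfloor n/2\rfloor}$ and $N^{-1}$, and both ends occur.

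Three questions remain open: (i) whether the exponent $\lfloor n/2\rfloor$ holds in every norm, (ii) how fast the best constant $C_n$ grows, and (iii) what the corresponding result is for state-dependent contraction metrics.

\end{document}
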